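\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Geometrically Convergent Bounds for the Mills Ratio of Student's $t$-Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
I give nested elementary upper and lower bounds on the Mills ratio of Student's $t$-distribution. The $n$-th pair has relative error at most $2\cdot 7^{-n}$, for every argument and every number of degrees of freedom. As an application, I determine, up to an additive constant in $a^2$, the range of validity of the inequality $P[X\geq a]\leq e^{-a^2/4}$ from Conjecture~1 of \citet{AuerCF02}.
\end{abstract}

The bounds come from a continued fraction, which we construct and estimate in three lemmas. For $\nu>0$, write the density and the Mills ratio as
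\[
f_\nu(x)=C_\nu\Big(1+\frac{x^2}{\nu}\Big)^{-\frac{\nu+1}{2}},\quad
C_\nu=\frac{\Gamma(\frac{\nu+1}{2})}{\sqrt{\nu\pi}\,\Gamma(\frac{\nu}{2})},\quad
m(a)=\frac{\int_a^\infty f_\nu(x)\,dx}{f_\nu(a)}.
\]
Let $N_n=\nu+2n$. Start from $\beta_0=2C_\nu/\sqrt{\nu}$ and $\alpha_0=y_0=z_0=0$, and for $n\geq1$ compute
\begin{equation}
\label{eq:rec}
\begin{gathered}
y_n=N_{n-1}(\beta_{n-1}-z_{n-1})-n-y_{n-1},\\
\xi_n=\frac{y_n(\nu-1-y_n)}{N_{n-1}N_n(1+z_{n-1})},\qquad
\eta_n=\frac{(n+y_n)(\nu-2n-2y_n)}{N_{n-1}N_n(1+2z_{n-1})},\\
\alpha_n=2\xi_n-\eta_n,\qquad z_n=\frac{\eta_n-\xi_n}{\alpha_n},\qquad \beta_n=\frac{n}{N_nz_n},
\end{gathered}
\end{equation}
stopping as soon as $\alpha_n=0$. These numbers depend only on $\nu$. For instance,
\begin{equation}
\label{eq:first}
y_1=\nu\beta_0-1,\qquad \alpha_1=\beta_0-\frac{2}{\nu+2},\qquad \beta_1=\frac{\alpha_1}{1-\beta_0-\nu\beta_0^2}.
\end{equation}
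With $x=\nu/2$, the inequality $x+\frac14<\Gamma(x+1)^2/\Gamma(x+\frac12)^2\leq x+\frac1\pi$, $x\geq0$, of \citet{Watson59} gives
\begin{equation}
\label{eq:watson}
\frac{\pi}{2}\Big(\nu+\frac12\Big)<\beta_0^{-2}\leq 1+\frac{\pi\nu}{2}.
\end{equation}
We also use the following polynomials in a variable $s$, with $D_0=0$:
\begin{gather*}
q=s(1-s),\qquad L_n=s+\beta_n(1-s),\qquad A_n=N_n\big(s-z_n(1-s)\big),\\
B_n=n(1-3s)-\nu s^2-2y_nq,\qquad D_n=\alpha_nqA_{n-1}.
\end{gather*}

The first lemma produces a two-point continued fraction of the kind studied by \citet{McCabeM76}. Carrying a Riccati equation along a continued fraction is a classical method associated with Laguerre, see \citet{Magnus95}. The argument by a single sign change is used for the normal distribution by \citet{Duembgen10}.

\begin{lemma}
\label{lemma:cf}
For $s>-1$, let $h_0(s)=\big(\nu\int_0^\infty(\cosh t+s\sinh t)^{-\nu}dt\big)^{-1}$. Then
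\begin{equation}
\label{eq:m}
m(a)=\frac{\sqrt{\nu+a^2}}{\nu\,h_0(s)},\qquad\text{where } s=\frac{a}{\sqrt{\nu+a^2}}.
\end{equation}
Moreover, for each $n\geq1$ reached by \eqref{eq:rec}, one of the following holds.
\begin{enumerate}
\item[(i)] $\alpha_n=\xi_n=\eta_n=0$ and $h_{n-1}=L_{n-1}$.
\item[(ii)] $\alpha_n\neq0$, $z_n>0$, $\beta_n>0$, and $h_{n-1}=L_{n-1}-\alpha_nq/h_n$, where $h_n$ is positive and analytic on $(-1,\infty)$ and satisfies
\begin{equation}
\label{eq:ric}
(1+s)q\,h_n'=A_nh_n^2+B_nh_n+D_n.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The function $h_0$ is positive, increasing and analytic on $(-1,\infty)$. Put $a=\sqrt\nu\sinh\theta$, so that $s=\tanh\theta$. The substitution $x=\sqrt\nu\sinh t$ and the addition formula for $\cosh$ give
\[
\frac{1}{C_\nu\sqrt\nu}\int_a^\infty f_\nu(x)\,dx=\int_\theta^\infty(\cosh t)^{-\nu}dt=\frac{(\cosh\theta)^{-\nu}}{\nu\,h_0(\tanh\theta)}.
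\]
This proves \eqref{eq:m} and $h_0(0)=\beta_0$. Differentiating in $\theta$, we obtain
\begin{equation}
\label{eq:ode}
(1-s^2)h_0'=\nu h_0(h_0-s)
\end{equation}
on $(-1,1)$, and hence on $(-1,\infty)$. So \eqref{eq:ric} holds for $n=0$.

Write $[s^j]$ for the coefficient of $s^j$. We argue by induction, adding to the hypothesis that $h_n(0)=\beta_n$, $h_n(1)=1$, $N_nz_n\beta_n=n$, and
\begin{equation}
\label{eq:inv}
[s^4](A_nD_n)=-y_n(\nu-1-y_n),\qquad (B_n^2-4A_nD_n)(-1)=\nu^2.
\end{equation}
All of this is true for $n=0$. Assume it for $n$, and drop the index $n$ from $h,L,A,B,D$.

\emph{The remainder.} The function $Z=L-h$ vanishes at $0$ and $1$. By \eqref{eq:ric},
\begin{equation}
\label{eq:Z}
(1+s)qZ'=GZ-\Phi,
\end{equation}
where $G=A(L+h)+B$ and $\Phi=AL^2+BL+D-(1+s)qL'$. The polynomial $\Phi$ has degree at most $3$, and by \eqref{eq:Z} it vanishes at $0$ and $1$. Thus $\Phi=q\ell$ with $\ell$ affine. Since $G(0)=-n$ and $G(1)=N_n$, the equation $\mu'/\mu=-G/((1+s)q)$ has a solution $\mu$ equal to $|s|^n|1-s|^{N_n/2}$ times a positive analytic function on $(-1,\infty)$. With this integrating factor, \eqref{eq:Z} gives
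\begin{equation}
\label{eq:int}
\mu(s)Z(s)=-\int_0^s\frac{\mu(t)\ell(t)}{1+t}\,dt=\int_s^1\frac{\mu(t)\ell(t)}{1+t}\,dt,\qquad s>-1.
\end{equation}
In particular, the integral over $(0,1)$ is zero, so $\ell$ either vanishes identically or changes sign in $(0,1)$. In both cases we can write
\[
\ell=\alpha N_{n+1}\big(s-z(1-s)\big),\qquad \alpha\in\mathbb{R},\quad z>0.
\]

\emph{The coefficients.} By \eqref{eq:rec}, the number $\lambda=[s^2](AL)=N_n(1+z_n)(1-\beta_n)$ equals $\nu-1-y_n-y_{n+1}$. Therefore
\begin{equation}
\label{eq:B}
(1+s)(1-2s)-2AL-B=B_{n+1},
\end{equation}
because both sides equal $n+1$ at $0$, equal $-N_{n+1}$ at $1$, and have $2y_{n+1}-\nu$ as the coefficient of $s^2$. Now $A\Phi=AL(AL+B)+AD-(1+s)qAL'$, so \eqref{eq:inv} and \eqref{eq:B} give
\begin{align*}
[s^4](A\Phi)&=\lambda(\lambda+2y_n-\nu+1)-y_n(\nu-1-y_n)=-y_{n+1}(\nu-1-y_{n+1}),\\
4(A\Phi)(-1)&=B_{n+1}(-1)^2-\nu^2=-8(n+1+y_{n+1})(\nu-2n-2-2y_{n+1}).
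\end{align*}
As $A\Phi=qA\ell$, these identities say that $\alpha(1+z)=\xi_{n+1}$ and $\alpha(1+2z)=\eta_{n+1}$. Hence $\alpha=\alpha_{n+1}$. If $\alpha=0$, then $Z=0$ by \eqref{eq:int}, and we are in case (i). Otherwise $z=z_{n+1}$ and $A\Phi=A_{n+1}D_{n+1}$, so the same identities prove \eqref{eq:inv} for $n+1$.

\emph{The next function.} Let $\alpha\neq0$. Use the first integral in \eqref{eq:int} to the left of the zero of $\ell$, and the second to the right. They show that $Z$ has the same sign as $\alpha q$ throughout $(-1,\infty)$. Dividing \eqref{eq:Z} by $q$ and letting $s$ tend to $0$ and to $1$, we find
\[
\frac{Z}{q}(0)=-\frac{\ell(0)}{n+1}=\frac{\alpha}{\beta_{n+1}},\qquad \frac{Z}{q}(1)=\frac{\ell(1)}{N_{n+1}}=\alpha.
\]
So $h_{n+1}=\alpha q/Z$ is positive and analytic, with the required values at $0$ and $1$. Finally, substitute $Z=\alpha q/h_{n+1}$ and $G=2AL+B-AZ$ in \eqref{eq:Z}. By \eqref{eq:B}, the result is \eqref{eq:ric} for $n+1$.
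\end{proof}

In case (ii), with $W_n=N_{n-1}N_n\alpha_n$, the recursion \eqref{eq:rec} says that
\begin{align}
y_n(\nu-1-y_n)&=W_n(1+z_{n-1})(1+z_n),\label{eq:id1}\\
(n+y_n)(\nu-2n-2y_n)&=W_n(1+2z_{n-1})(1+2z_n).\label{eq:id2}
\end{align}
These identities and the positivity of $h_n$ outside $[0,1]$ determine the sign of $\alpha_n$.

\begin{lemma}
\label{lemma:sign}
Let $n\geq1$ be reached by \eqref{eq:rec}. Then $\alpha_n$ has the same sign as $\nu-2n$, so the recursion stops only at $n=\nu/2$. More precisely,
\begin{align*}
\alpha_n>0&\ \Longrightarrow\ 0<y_n<\nu/2-n,\\
\alpha_n=0&\ \Longrightarrow\ 0=y_n=\nu/2-n,\\
\alpha_n<0&\ \Longrightarrow\ \nu/2-n<y_n<\min(0,\nu-1).
\end{align*}
\end{lemma}
\begin{proof}
Note that $-n<\nu/2-n<\nu-1$. If $\alpha_n>0$, then \eqref{eq:id2} gives $y_n<\nu/2-n$, and then \eqref{eq:id1} gives $y_n>0$. If $\alpha_n=0$, then $\eta_n=0$ gives $y_n\in\{-n,\nu/2-n\}$, and then $\xi_n=0$ gives $y_n=0$.

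Let $\alpha_n<0$. Both \eqref{eq:id1} and \eqref{eq:id2} are then negative, so it suffices to rule out $y_n<-n$ and $y_n>\max(0,\nu-1)$. Below, $c$ denotes a positive constant.

If $y_n<-n$, then $A_n$, $B_n$, $D_n$ and $q$ are all negative at $s=-1$. By \eqref{eq:ric}, $h_n'\geq c/(1+s)$ near $-1$. This forces $h_n\to-\infty$ as $s\downarrow-1$, a contradiction.

If $y_n>\max(0,\nu-1)$, rewrite \eqref{eq:ric} as
\[
s^2(1-s^2)(h_n/s)'=A_nh_n^2+(B_n+s^2-1)h_n+D_n.
\]
The three polynomials on the right have positive leading coefficients, and $D_n$ is cubic. So $(h_n/s)'\leq-c/s$ for large $s$, which again contradicts $h_n>0$.
\end{proof}

The last lemma is the source of the uniformity in $\nu$.

\begin{lemma}
\label{lemma:size}
Let $0<s<1$ and $\alpha_n\neq0$, and put $c_n=\alpha_nq/(L_{n-1}L_n)$.
\begin{enumerate}
\item[(i)] If $2n<\nu$, then $c_n$ is positive. It is at most $0.172$, $0.121$, $0.11$ for $n=1,2,3$ respectively, and at most $0.106$ for $n\geq4$.
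\item[(ii)] If $2n>\nu$, then $c_n$ is negative. Its absolute value is at most $0.016$ for $n=1$, and at most $0.0093$ for $n\geq2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The signs come from Lemma~\ref{lemma:sign}. Put $\bar\beta=\sqrt{\beta_{n-1}\beta_n}$, $x=|\alpha_n|/\bar\beta$ and $\omega=3-2\sqrt2<0.1716$. Expanding $L_{n-1}L_n$ and using the AM--GM inequality, we get
\begin{equation}
\label{eq:c}
|c_n|\leq\frac{|\alpha_n|}{(\sqrt{\beta_{n-1}}+\sqrt{\beta_n})^2}\leq\frac{x}{4}.
\end{equation}

(i) By \eqref{eq:id1}, $y_n\geq W_n/\nu\geq N_n\alpha_n$. By Lemma~\ref{lemma:sign}, $y_{n-1}\geq0$ and $y_{n+1}>-(n+1)$. Hence the relation $N_k(\beta_k-z_k)=y_k+y_{k+1}+k+1$ gives
\begin{equation}
\label{eq:gap}
\beta_{n-1}\geq z_{n-1}+\alpha_n,\qquad \beta_n\geq z_n+\alpha_n.
\end{equation}
Subtracting \eqref{eq:id1} from \eqref{eq:id2} gives
\begin{equation}
\label{eq:diff}
W_n(z_{n-1}+z_n+3z_{n-1}z_n)+y_n^2=n(\nu-2n)-(4n-1)y_n.
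\end{equation}
The right side is at most $nN_{n-1}$, and $y_n^2\geq W_n\alpha_n$. Therefore
\begin{equation}
\label{eq:quad}
\alpha_n(z_{n-1}+z_n+\alpha_n)\leq n/N_n=z_n\beta_n.
\end{equation}
For $n=1$, \eqref{eq:gap} and \eqref{eq:quad} give $\beta_0\geq\alpha_1$ and $\alpha_1^2\leq z_1(\beta_1-\alpha_1)\leq(\beta_1-\alpha_1)^2$. So $\beta_1\geq2\alpha_1$, and \eqref{eq:c} gives $c_1\leq(1+\sqrt2)^{-2}=\omega$.

For $n\geq2$, put $\bar z=\sqrt{z_{n-1}z_n}$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality, $\bar\beta\geq\bar z+\alpha_n$. Thus $x<1$ and $\alpha_n/\bar z\geq x/(1-x)$. Dividing \eqref{eq:quad} by $\bar z\bar\beta$, we obtain
\[
2x+\frac{x^2}{1-x}\leq\sqrt{\frac{nN_{n-1}}{(n-1)N_n}}\leq\sqrt{\frac{n}{n-1}}.
\]
The left side increases with $x$. At $x=0.484$, $0.44$, $0.424$ it exceeds $\sqrt2$, $\sqrt{3/2}$, $\sqrt{4/3}$ respectively. The claim now follows from \eqref{eq:c}.

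(ii) Let $p(z)=(1+z)(1+2z)$, and note that $p(z)\geq z/\omega$. The product of \eqref{eq:id1} and \eqref{eq:id2} is
\[
W_n^2\,p(z_{n-1})p(z_n)=\big[(-y_n)(n+y_n)\big]\big[(\nu-1-y_n)(2n+2y_n-\nu)\big].
\]
The four factors on the right are positive by Lemma~\ref{lemma:sign}. By AM--GM, the first bracket is at most $n^2/4$ and the second is at most $N_{n-1}^2/8$. For $n\geq2$, since $\nu/N_n<1/2$, this gives
\[
x^2=\frac{W_n^2z_{n-1}z_n}{n(n-1)N_{n-1}N_n}\leq\frac{\omega^2}{32}\Big(1+\frac{\nu}{(n-1)N_n}\Big)\leq\frac{3\omega^2}{64}.
\]
For $n=1$, we have $p(z_0)=1$, and the second bracket equals $\nu^2(1-\beta_0)(2\beta_0-1)\leq\nu^2\omega\beta_0$. So $x^2=\alpha_1^2N_1z_1/\beta_0\leq\omega^2/(4N_1)\leq\omega^2/8$. In both cases \eqref{eq:c} completes the proof.
\end{proof}

Theorem~1 of \citet{Orabona15} bounds $m(a)$ by $K\sqrt{1+a^2/\nu}$, with $K=\frac12+\frac1{\sqrt\nu}$ for $a\geq0$ and $K=1+\frac1{\sqrt\nu}$ for $a<0$. That statement needs a correction. A factor $\sqrt{2\pi}$ is lost in its proof, and at $\nu=1$, $a=0$ it reads $\pi/2\leq3/2$. For $a\geq0$, any valid $K$ is at least $m(0)=1/(2C_\nu)$. For $a<0$ no $K$ is valid, because $m(a)$ grows like $|a|^{\nu+1}$. The theorem below replaces $K$, for $a\geq0$, by rational functions of $s$. They improve on the best valid constant and bound $m$ from both sides to any accuracy.

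\begin{theorem}
\label{theo:main}
Let $\nu>0$ and $n\geq1$. For $a\geq0$ and $s=a/\sqrt{\nu+a^2}$, define
\[
M_n(a)=\frac{\sqrt{\nu+a^2}}{\nu}\cdot
\cfrac{1}{L_0-\cfrac{\alpha_1q}{L_1-\cfrac{\alpha_2q}{\ddots-\cfrac{\alpha_{n-1}q}{L_{n-1}}}}}~,
\]
with $M_n=M_{\nu/2}$ if $\nu$ is an even integer and $n>\nu/2$. For $a<0$, define $M_n(a)=1/f_\nu(a)-M_n(-a)$. Let $I_n(a)$ be the closed interval with endpoints $M_n(a)$ and $M_n^*(a)=\frac32M_{n+1}(a)-\frac12M_n(a)$.

Then, for every real $a$, we have $m(a)\in I_{n+1}(a)\subseteq I_n(a)$, and every $M\in I_n(a)$ satisfies
\[
\left|\frac{M}{m(a)}-1\right|\leq2\prod_{k=1}^nr_k\leq\frac{2}{7^n},\qquad\text{where }
r_k=\begin{cases}1/7&\text{if }2k<\nu,\\ 0&\text{if }2k=\nu,\\ 1/100&\text{if }2k>\nu.\end{cases}
\]
For $a>0$, the difference $m(a)-M_n(a)$ has the same sign as $\prod_{k=1}^n(\nu-2k)$, and both endpoints of $I_n(a)$ are at most $\sqrt{1+a^2/\nu}\,/(2C_\nu)$.
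\end{theorem}
\begin{proof}
At $a=0$, every $M_n$ equals $m$. The case $a<0$ follows from the case $a>0$, because then $m(a)=1/f_\nu(a)-m(-a)$ and $m(a)\geq m(-a)$. So let $0<s<1$.

Put $u_k=h_k/L_k>0$. If $\nu$ is an even integer, set $c_k=0$ and $u_k=1$ for $2k\geq\nu$. By Lemma~\ref{lemma:cf}, $u_k=1-c_{k+1}/u_{k+1}$. Hence $u_k\geq1$ whenever $2(k+1)\geq\nu$, and backward induction with Lemma~\ref{lemma:size} gives
\[
u_k\geq0.879\quad(k\geq3),\qquad u_2\geq0.874,\qquad u_1\geq0.861.
\]
Define also $v_0=1$ and $v_k=1-c_k/v_{k-1}$. Forward induction gives
\[
v_1\geq0.828,\qquad v_2\geq0.853,\qquad v_k\geq0.871\quad(k\geq3),
\]
and $v_k\geq1$ whenever $2k\geq\nu$.

Until the recursion stops, the continued fraction in $M_k$ equals $P_k/Q_k$, where $P_0=0$, $P_1=Q_0=1$, $Q_1=L_0$, and both sequences satisfy $T_{k+1}=L_kT_k-\alpha_kqT_{k-1}$. By induction, $Q_{k+1}=v_kL_kQ_k>0$. The sequence $E_k=Q_k-h_0P_k$ satisfies the same recurrence, so induction and Lemma~\ref{lemma:cf} give $E_{k+1}=(L_k-h_k)E_k$. Since $1-M_k/m=E_k/Q_k$ by \eqref{eq:m}, we obtain, for all $n$,
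\begin{equation}
\label{eq:err}
\epsilon_n:=1-\frac{M_n(a)}{m(a)}=\prod_{k=1}^n\rho_k,\qquad \rho_k=\frac{c_k}{u_kv_{k-1}}.
\end{equation}
This proves the statement on the sign.

If $2k<\nu$, the estimates above show that $\rho_k$ is at most $0.2$, $0.168$, $0.147$ for $k=1,2,3$ respectively, and at most $0.139<1/7$ for $k\geq4$. If $2k>\nu$, then $|\rho_k|\leq0.0093$, except possibly for the smallest such $k$. For that index, $|\rho_k|\leq0.0113$ if $k\geq2$, and $|\rho_k|\leq0.016$ if $k=1$. Hence $|\epsilon_n|\leq2\prod_{k\leq n}r_k$, because the excess factors multiply to at most $1.6$ when $\nu<2$, and to at most $1.4\cdot1.176\cdot1.029\cdot1.13<2$ otherwise.

Next, $-0.02\leq\rho_k\leq0.2$ for every $k$, so
\[
1-\frac{M_n^*(a)}{m(a)}=\epsilon_n\,\frac{3\rho_{n+1}-1}{2},\qquad -0.53\leq\frac{3\rho_{n+1}-1}{2}\leq-0.2.
\]
Thus $m(a)\in I_n(a)$, and each endpoint of $I_n(a)$ has relative error between $0.2|\epsilon_n|$ and $|\epsilon_n|$ in absolute value. As $|\epsilon_{n+1}|\leq0.2|\epsilon_n|$, the intervals are nested.

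By nesting, it is enough to prove the last claim for $n=1$, where it reads
\[
\frac{\max(M_1,M_1^*)}{M_1}\leq\frac{L_0}{\beta_0}=1+\frac{(1-\beta_0)s}{\beta_0}.
\]
For $\nu\leq2$ the left side is $1$, and $\beta_0=h_0(0)<h_0(1)=1$. For $\nu>2$ the left side is $1+\frac32c_1/(1-c_1)\leq1+2c_1$, and $c_1\leq\alpha_1s/(\beta_0\beta_1)$. By \eqref{eq:first}, it remains to check that $2\nu\beta_0^2\geq1-\beta_0$. Indeed, \eqref{eq:watson} and $\alpha_1>0$ give $2\nu\beta_0^2\geq\frac{4\nu}{2+\pi\nu}\geq\frac{\nu}{\nu+2}>1-\beta_0$.
\end{proof}

The closest earlier bounds are those of \citet{Soms80,Soms84}, which extend the normal bounds of \citet{Boyd59}. For $\nu\neq2$ and $a>0$, they place $m(a)$ strictly between the two values
\[
S_\gamma(a)=\frac{(1+\gamma)(1+a^2/\nu)}{\gamma a+\sqrt{a^2+4C_\nu^2(1+\gamma)^2}},\qquad
\gamma\in\left\{\frac{4C_\nu^2}{1-4C_\nu^2},\ \frac{\nu}{2(\nu+2)C_\nu^2}-1\right\}.
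\]
For $\nu=2$ they are exact, as is $M_1$. At $a=1$ and $\nu\to\infty$, their relative errors tend to about $0.78\%$ and $1.01\%$. Theorem~\ref{theo:main} guarantees $0.59\%$ for $n=3$ and $0.012\%$ for $n=5$, for all $a$ and $\nu$. So it is better in the worst case from $n=3$ on. Bounds on the beta distribution function \citep{Segura16,HenziD22} also apply to $m$, but I know of no earlier sequence of bounds with a geometric rate proved uniformly in $a$ and $\nu$.

The improvement also holds at all points at once, against any strict bound that has finite order of contact with $m$ at $0$ and $\infty$. Here the required $n$ may depend on $\nu$ and on that bound.

\begin{cor}
\label{cor:dom}
Fix $\nu>0$. Suppose that $|S(a)/m(a)-1|\geq c\,q^j$ for all $a>0$, for some $c>0$ and some integer $j\geq1$. Then, for all sufficiently large $n$, both endpoints of $I_n(a)$ are strictly closer to $m(a)$ than $S(a)$ is, simultaneously for all $a>0$. This applies to both bounds $S_\gamma$ when $\nu\neq2$.
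\end{cor}
\begin{proof}
Each $|\rho_k|/q$ is bounded on $(0,1)$. So \eqref{eq:err} gives $|\epsilon_n|\leq c'q^j5^{j-n}$ for $n\geq j$, with $c'$ independent of $a$ and $n$. This proves the first claim. For the second,
\[
\frac{S_\gamma(a)}{m(a)}-1=\frac{(1+\gamma)h_0(s)}{\gamma s+\sqrt{s^2+\beta_0^2(1+\gamma)^2(1-s^2)}}-1
\]
is analytic on $[0,1]$ and has no zero in $(0,1)$. Its zeros at $0$ and $1$ therefore have finite order.
\end{proof}

Let $m_\infty$ be the Mills ratio of the standard normal distribution. \citet[Theorem~1]{Duembgen10} bounds the normal tail on the whole half-line by continued fractions of depth $n$, with absolute error below $1/(32(n+\frac12)^2)$. Two-point approximants of $m_\infty$ of low order appear in \citet{Bryc02}, \citet{Avram13} and \citet{GasullU14}. Since Theorem~\ref{theo:main} is uniform in $\nu$, it yields a geometric rate, in relative error, for this case too.

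\begin{cor}
\label{cor:normal}
Let $b_0=\sqrt{2/\pi}$ and $d_0=0$, and for $n\geq1$ define $d_n$ and $b_n$ by
\[
d_n=b_{n-1}-\frac{n-1}{b_{n-1}}-d_{n-1},\qquad \frac{n}{b_n}=\frac{n}{d_n}-d_n-\frac{n-1}{b_{n-1}}.
\]
Then $d_n,b_n>0$ for $n\geq1$. Let $R_n(a)$ be the continued fraction of Theorem~\ref{theo:main}, without the factor $\sqrt{\nu+a^2}/\nu$, with $a+b_k$ in place of $L_k$ and $d_ka$ in place of $\alpha_kq$. For all $a\geq0$,
\[
R_n(a)\leq m_\infty(a)\leq\frac{R_n(a)}{1-2\cdot7^{-n}}.
\]
\end{cor}
\begin{proof}
Let $\nu\to\infty$. We show by induction that $\sqrt\nu\,\alpha_n$ and $y_n/\sqrt\nu$ tend to $d_n$, that $\sqrt\nu\,\beta_n\to b_n>0$, and that $\sqrt\nu\,z_n\to n/b_n$. For $n=0$ this follows from \eqref{eq:watson}.

Assume it up to $n-1$. Then $M_n(a)\to R_n(a)$, since the bound $v_k\geq0.828$ keeps the rescaled denominators away from zero. The function $m_\infty$ is not rational, as it is entire, nonzero, and tends to $0$ at $+\infty$. So $\epsilon_n$ has a nonzero limit at some $a>0$. By \eqref{eq:c} and \eqref{eq:err}, for $\nu>2n$ we have $0<\epsilon_n\leq2\alpha_n/\max(\beta_{n-1},\beta_n)$. Hence this last ratio stays bounded away from zero.

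The recursion \eqref{eq:rec} gives $y_n/\sqrt\nu\to d_n$. By \eqref{eq:gap}, $z_n^2\leq n/N_n$, so \eqref{eq:id1} gives $\sqrt\nu\,\alpha_n\to d_n$. It follows that $d_n>0$ and that $\sqrt\nu\,\beta_n$ is bounded. Dividing \eqref{eq:diff} by $\nu$, we see that $\sqrt\nu\,z_n$ tends to $n/d_n-d_n-(n-1)/b_{n-1}$. This limit is positive because $\nu z_n\beta_n\to n$, which completes the induction. The stated bounds are the limits of those in Theorem~\ref{theo:main}.
\end{proof}

Finally, \citet{AuerCF02} conjectured that $P[X\geq a]\leq e^{-a^2/4}$ for $0\leq a\leq\sqrt{2(\nu+1)}$, and \citet{Orabona15} gave the range $a^2\leq2\nu+2.44$. The last corollary contains both ranges. Its two thresholds differ by less than $6$ for every $\nu$, so neither the linear nor the logarithmic term can be improved.

\begin{cor}
\label{cor:auer}
Let $X$ have density $f_\nu$, with $\nu>0$, and let $a\geq0$. Let $\tau=2.51286\ldots$ be the positive root of $\tau=2\log(1+\tau)$, and let $\kappa=2(\tau+1)/(\tau-1)\approx4.644$. Then
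\begin{align*}
P[X\geq a]&\leq e^{-a^2/4}\quad\text{if } a^2\leq\tau\nu+\kappa\log(1+\nu)+4\log2,\\
P[X\geq a]&> e^{-a^2/4}\quad\text{if } a^2>\tau\nu+\kappa\log(4+2\pi\nu).
\end{align*}
\end{cor}
\begin{proof}
By \eqref{eq:m}, $P[X\geq a]=\frac{\beta_0}{2h_0(s)}(1+a^2/\nu)^{-\nu/2}$. Put $w=a^2-\tau\nu$ and $F(w)=2\nu\log\big(1+\frac{w}{(1+\tau)\nu}\big)-w$. The inequality $P[X\geq a]\leq e^{-a^2/4}$ is then equivalent to
\begin{equation}
\label{eq:goal}
F(w)+4\log2+4\log\frac{h_0(s)}{\beta_0}\geq0.
\end{equation}
Since $h_0(s)\leq1$ and $F(w)\leq-2w/\kappa$, \eqref{eq:watson} shows that the left side is at most $2\log(4+2\pi\nu)-2w/\kappa$. This proves the second claim.

The function $F$ is concave and vanishes at $-\tau\nu$ and $0$. For $w\geq0$ it is decreasing and at least $-w$. As $h_0(s)\geq\beta_0$, \eqref{eq:goal} holds for $w\leq4\log2$.

Let now $w\geq4\log2$, so that $a^2\geq2.5\nu+2.7$ and $s>0.8$. We claim that $(h_0(s)/\beta_0)^2\geq1+\nu$. If $\nu\leq2$, then $\alpha_1\leq0$, so $h_0\geq L_0$ and $1/\beta_0\geq1+\nu/2$. Hence $h_0(s)/\beta_0\geq1+s\nu/2$, and
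\[
\Big(1+\frac{s\nu}{2}\Big)^2-(1+\nu)=\nu(1-s)\Big(\frac{a^2(1+s)}{4}-1\Big)\geq0.
\]
If $\nu>2$, we use $h_0(s)\geq s$, which follows from \eqref{eq:ode} and $h_0'\geq0$. With \eqref{eq:watson}, it gives
\[
\frac{h_0(s)^2}{\beta_0^2}\geq1.57\Big(\nu+\frac12\Big)\frac{2.5\nu+2.7}{3.5\nu+2.7}\geq1+\nu,
\]
where the last step amounts to $0.425\nu^2+0.0015\nu\geq0.5805$.

Put $l=\log(1+\nu)$. By the claim and the monotonicity of $F$, it remains to show that $F(\kappa l+4\log2)+4\log2+2l\geq0$. Let $\sigma=2/(\tau-1)<1.3221$, so that $\kappa=\sigma(1+\tau)=2+2\sigma$. The required inequality becomes
\[
\nu\Big(e^{\sigma l/\nu}-1-\frac{\sigma l}{\nu}\Big)=\sum_{j\geq2}\frac{\sigma^j}{j!}\,\frac{l^j}{\nu^{j-1}}\leq\frac{4\log2}{1+\tau}=0.789\ldots
\]
The function $l^2/\nu=l^2/(e^l-1)$ is largest at the positive root of $l=2(1-e^{-l})$. That root exceeds $1.593$, and the value there is $l(2-l)<0.65$. For $j\geq3$, the inequality $l\leq\nu/\sqrt{1+\nu}$ gives $l^j/\nu^{j-1}\leq\nu(1+\nu)^{-3/2}<0.385$. So the sum is at most
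\[
0.65\,\frac{\sigma^2}{2}+0.385\Big(e^\sigma-1-\sigma-\frac{\sigma^2}{2}\Big)<0.65\cdot0.874+0.385\cdot0.556<0.783.\qedhere
\]
\end{proof}

\end{document}
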